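\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\bigskip}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{The amount of secret randomness needed in the mirror game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mirror game, Alice and Bob alternately declare numbers in $[1,2N]$, starting with Alice. Whoever repeats a number loses, and if nobody does, the game is tied. Feige showed that Alice can tie with high probability using $O((\log N)^3)$ memory, provided that she can consult a secret random string of $O(N(\log N)^2)$ bits. Menuhin and Naor shortened the string to $O(N\log N)$ bits.

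We determine how long the string needs to be when Bob is computationally unbounded. Suppose that Alice has $s$ bits of memory, where $C(\log N)^3\le s\le N/C$ for a large constant $C$. Then the shortest string that lets her tie with probability $1-\frac1N$ has length $N\log\frac Ns\pm O(N\log\log\frac Ns)$, and below this range she ties with probability at most $2^{-s}$. In particular, with polylogarithmic memory she needs $(1-o(1))N\log N$ secret bits, which is asymptotically the full entropy of a random matching.
\end{abstract}

\section{Introduction}

The {\em mirror game} of Garg and Schneider~\cite{GS} is played on the numbers $[1,2N]$. Alice and Bob declare numbers alternately, and Alice starts. A player who repeats a number loses, and the game is tied if the numbers run out first. Bob needs almost no memory: he fixes a matching and answers each number by its partner. For a deterministic Alice, in contrast, a tie requires $\Omega(N)$ memory~\cite{GS}. Magen and Naor~\cite{MaN} extended this bound to a randomized Alice whose memory and past coins are visible to Bob.

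Secrets help Alice greatly. With oracle access to a secret random matching, she can tie with probability $1-\frac1N$ using $O(\sqrt N(\log N)^2)$ memory~\cite{GS}. Feige~\cite{F} reduced the memory to $O((\log N)^3)$, for an oracle that lists the pairs in random order. He also observed that the oracle can be replaced by an {\em auxiliary random string} of $O(N(\log N)^2)$ bits, which Alice may read freely and Bob cannot read. Menuhin and Naor~\cite{MeN} showed that $O(N\log N)$ bits suffice, and that cryptography can replace the string if Bob is computationally bounded. Magen and Naor~\cite{MaN} asked whether a few bits might suffice against an unbounded Bob as well.

There is something odd about these strategies. Alice can tie with $2N$ bits of ordinary memory and no randomness, by marking the declared numbers. Her small memory strategies thus use more storage in total than the trivial one. Is the extra logarithmic factor needed? More generally, what is the rate of exchange between memory and secret bits? An argument that counts the string as part of the memory cannot answer this, since it can never prove a superlinear bound.

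In an {\em $(r,s)$-strategy}, Alice has a secret read only string $z\in\{0,1\}^r$, and carries a private state of $s$ bits from one turn to the next. Her move and her new state are arbitrary functions of $z$, the turn number, her state, Bob's last move, and fresh private coins. Bob knows these functions, has unlimited memory and time, and never repeats a number. Logarithms are in base~2.

\begin{theorem}
\label{thm:main}
There is a constant $C$ for which the following holds whenever $\ell=\log\frac Ns\ge C$.
\begin{enumerate}
\item If $s\ge\log 2N$ and $r\le N(\ell-25\log\ell)$, then against every $(r,s)$-strategy Bob has a strategy under which, for every value of $z$, the game is tied with probability at most $2^{-s}$.
\item If $s\ge C(\log N)^3$ and $r\ge N(\ell+4\log\ell)$, then Alice has an $(r,s)$-strategy that, for uniformly random $z$, ties against every Bob with probability at least $1-\frac1N$. It uses no fresh coins, and $s$ also bounds its work space.
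\end{enumerate}
\end{theorem}

Roughly speaking, each additional secret bit per round halves the memory that Alice needs. With $\sqrt N$ memory she needs $(\frac12+o(1))N\log N$ secret bits. With $N^{o(1)}$ memory she needs $(1-o(1))N\log N$, whereas the number of perfect matchings on $[1,2N]$ is $2^{N\log N-O(N)}$. Hence the random matching of~\cite{GS,F} cannot be replaced by an appreciably smaller secret. The weakest case of part~1, $r=0$, addresses the question of~\cite{GS} about strategies with fresh coins only. Our concern is the superlinear range.

Part~2 is a variation on Feige's strategy, and most of the work is in part~1. Split the game into blocks of somewhat more than $s$ rounds. We show that each block either reveals a lot about $z$, or belongs to a small family of sets that Bob can compute in advance. If $z$ is short, some block is of the second kind. We then show that the last blocks of the game must resemble this block, although they come much later. Finally, when the last blocks come from a small known family, Bob can exploit the parity of the game and win. We never assume that Alice follows a matching.

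\section{Proof of the lower bound}

We begin with the endgame, which is the only place where parity matters.

\begin{definition}
Let $c\ge1$ and $1\le k\le N/2$, and let $\cH$ be a family of $2k$-subsets of $[1,2N]$. An {\em instance} of the {\em $(\cH,c)$ endgame} is a tuple $(A_1,\ldots,A_c)$ of disjoint members of $\cH$. The undeclared numbers are those of $A_1\cup\dots\cup A_c$, and Alice is to move. Bob knows the instance. Alice has unbounded memory, but she is {\em blind}: she uses the same strategy for all instances.
\end{definition}

\begin{lemma}
\label{lem:end}
Bob has a randomized strategy for the $(\cH,c)$ endgame such that for every blind Alice, the sum over all instances of the probability of a tie is at most
\[
4\binom{2N}{2k}(16c^3)^{ck}\,|\cH|^{c/2}.
\]
\end{lemma}

The important feature is the exponent $c/2$, as opposed to the trivial $c$. The lemma plays the role that the Oddtown theorem plays in~\cite{GS,MaN}. Its proof borrows the idea of playing a sum of games according to temperature~\cite{BCG}. (See~\cite{J} for scoring games in which the last mover is fixed.) Here the values of positions are norms, and the index $j$ below acts as minus the temperature.

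\begin{proof}
{\em Norms.} For $0\le m\le2k$, let $E_m$ be the space of real vectors indexed by the $m$-subsets of $[1,2N]$. Let $\|\cdot\|$ be the Euclidean norm, and let a star denote the dual norm. For $v\in E_m$ and a number $y$, define $v^y\in E_{m-1}$ by $v^y(A)=v(A\cup\{y\})$ if $y\notin A$, and $0$ otherwise. Let $w\mapsto y\circ w$ be the adjoint map: $(y\circ w)(A)=w(A\setminus\{y\})$ if $y\in A$, and $0$ otherwise.

For each integer $j\ge0$ we define norms by induction on $m$. On $E_0$ let $\alpha_j(v)=|v|$. On $E_m$ with $m\ge1$ let
\[
\beta_j(v)=\min\Big\{\sum_x\alpha_j(w_x):\ v=\sum_x x\circ w_x\Big\},\qquad
\alpha_j(v)=\max\{\|v\|,\ 2^j\beta_j^*(v)\}.
\]
The dual of a maximum of two norms is the infimal convolution of their duals. Thus for $m\ge1$,
\begin{equation}
\label{eq:dual}
\beta_j^*(v)=\max_y\alpha_j^*(v^y),\qquad
2^j\alpha_j^*(v)=\min_{v=a_0+a_1}\big\{2^j\|a_0\|+\beta_j(a_1)\big\}.
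\end{equation}
We need four properties.

\begin{description}
\item[(N1)] All these norms depend only on the absolute values of the coordinates, and hence are monotone in them. This follows by induction, as the property is preserved under duality.

\item[(N2)] $\alpha_0=\|\cdot\|$, and $\alpha_j$ and $\beta_j$ are nondecreasing in $j$. Indeed, $\alpha_0\ge\|\cdot\|$ gives $\beta_0^*(v)\le\max_y\|v^y\|\le\|v\|$. By~(\ref{eq:dual}), monotonicity of $\alpha_j$, $\beta_j$ and $2^j\alpha_j^*$ follows by a joint induction on $m$.

\item[(N3)] $\alpha_j(v)\le\|v\|_1$ for even $m$, and $\beta_j(v)\le\|v\|_1$ for odd $m$. Use induction. For odd $m$, assign each set to one of its elements $x$, which gives a decomposition with $\sum_x\|w_x\|_1=\|v\|_1$. For even $m\ge2$, we have $2^j\alpha_j^*(v^y)\le\beta_j(v^y)\le\|v\|_1$.

\item[(N4)] If $m\ge1$, every $v\ge0$ can be written as $v'+v''$, where $v',v''\ge0$, $\beta_j(v')\le2^j\|v\|$ and $\alpha_j(v'')\le\|v\|$. To see this, let $p=2^{-j}\beta_j$. As $\|a\|^2\le p(a)p^*(a)$, we have $\|\cdot\|\le\max\{p,p^*\}$. Dually, there is a decomposition with $p(v')+p^*(v'')\le\|v\|$. By (N1) we may take both parts between $0$ and $v$. Then $\alpha_j(v'')=\max\{\|v''\|,p^*(v'')\}\le\|v\|$.
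\end{description}

{\em A labelled game.} Consider a game on arbitrary tuples $(A_1,\ldots,A_c)$ with $|A_i|=m_i\le2k$. A move is a pair $(i,y)$ with $m_i\geq 1$. It removes $y$ from $A_i$, and it loses if $y\notin A_i$. Bob moves when $n=\sum m_i$ is odd, and Alice when it is even. Bob knows the tuple and always moves legally, whereas Alice knows only the sizes and the moves. For nonnegative $v_i\in E_{m_i}$, define
\[
\val(v_1,\ldots,v_c)=\min_{\rm Bob}\ \max_{\rm Alice}\sum_{A_1,\ldots,A_c}\ \prod_i v_i(A_i)\cdot\Pr[\mbox{tie on }(A_1,\ldots,A_c)].
\]
This value obeys three rules.

\begin{description}
\item[(V1)] If the weight $\prod_iv_i(A_i)$ is pointwise at most a sum of weights of the same form, then its value is at most the sum of their values. (Bob privately picks a term, with probability proportional to its weight at the true tuple, and plays optimally for it.)
\item[(V2)] At Bob's turn, $\val(\ldots,x\circ w,\ldots)\le\val(\ldots,w,\ldots)$, since he can play $x$ in that part.
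\item[(V3)] At Alice's turn, the value is at most $\max_{i,y}\val(\ldots,v_i^y,\ldots)$.
\end{description}

Let $Y$ be the least integer with $4^Y\ge\binom{2N}{2k}$. Put $f(n,j)=(4c)^n4^{Y-j}$ for even $n$, and $f(n,j)=2^j(4c)^n4^{Y-j}$ for odd $n$. We claim that for $0\le j\le Y$,
\begin{equation}
\label{eq:claim}
\val(v_1,\ldots,v_c)\le f(n,j)\prod_i\alpha_j(v_i).
\end{equation}
The proof is by induction on $n$, and for fixed $n$ by downward induction on $j$. The case $n=0$ is clear. Note that if (\ref{eq:claim}) holds for an even total $n'$, then (N1), (V1) and (V2) give the following bound for total $n'+1$ and every $i$ with $m_i\ge1$:
\begin{equation}
\label{eq:move}
\val(v_1,\ldots,v_c)\le f(n',j)\,\beta_j(v_i)\prod_{i'\ne i}\alpha_j(v_{i'}).
\end{equation}

Suppose that $n$ is odd and $j=Y$. Some $m_i$ is odd, and by (N3), $\beta_Y(v_i)\le\|v_i\|_1\le2^Y\|v_i\|\le2^Y\alpha_Y(v_i)$. Apply~(\ref{eq:move}), and use $2^Yf(n-1,Y)\le f(n,Y)$.

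Suppose that $n$ is odd and $j<Y$. Split each $v_i$ as $v_i'+v_i''$ by (N4) with index $j+1$. (If $m_i=0$ take $v_i'=0$.) Pointwise,
\[
\prod_iv_i\le\prod_iv_i''+\sum_iv_i'\prod_{i'\ne i}v_{i'}.
\]
Bound the first term by~(\ref{eq:claim}) with index $j+1$. Bound the other nonzero terms by~(\ref{eq:move}) with index $j$, using $\beta_j(v_i')\le\beta_{j+1}(v_i')\le2^{j+1}\|v_i\|$. As $\|v_i\|\le\alpha_j(v_i)$, this gives~(\ref{eq:claim}) with the constant
\[
f(n,j+1)+c\,2^{j+1}f(n-1,j)=\tfrac12f(n,j)+\tfrac12f(n,j).
\]

Suppose that $n\ge2$ is even, and Alice plays $(i,y)$. By the definition of $\alpha_j$, we have $2^j\alpha_j^*(v_i^y)\le\alpha_j(v_i)$. If $m_i=1$, this says that $\alpha_j(v_i^y)\le2^{-j}\alpha_j(v_i)$, and we are done because $2^{-j}f(n-1,j)\le f(n,j)$. Otherwise, (\ref{eq:dual}) and (N1) give $a_0,a_1\ge0$ with $v_i^y\le a_0+a_1$ and $2^j\|a_0\|+\beta_j(a_1)\le\alpha_j(v_i)$. Split $a_0=a'+a''$ by (N4). Then
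\[
\beta_j(a_1+a')\le\alpha_j(v_i),\qquad\alpha_j(a'')\le2^{-j}\alpha_j(v_i).
\]
Apply~(\ref{eq:move}) to the term $a_1+a'$, and~(\ref{eq:claim}) to the term $a''$. The resulting constant is $f(n-2,j)+2^{-j}f(n-1,j)\le f(n,j)$. This proves the claim.

{\em Removing the labels.} Take $j=0$, and let every $v_i$ be the indicator vector of $\cH$. The value is then at most $(4c)^{2ck}4^Y|\cH|^{c/2}$. In the endgame, Bob labels Alice's moves truthfully and follows his optimal labelled strategy. A blind Alice yields a labelled one who guesses each of her $ck$ labels at random, and this multiplies the probability of a tie on each instance by exactly $c^{-ck}$. As $4^Y\le4\binom{2N}{2k}$, the lemma follows.
\end{proof}

We next study how Alice fares against the {\em uniform Bob}, who always declares a uniformly random undeclared number. Fix an $(r,s)$-strategy with $s\ge\log2N$, and set
\[
B=\lfloor\ell\rfloor,\qquad k=sB^6,\qquad d=k/B.
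\]
Thus $2^Bs\le N<2^{B+1}s$. Throughout, $B$ is larger than a suitable absolute constant.

{\em Position $t$} is the moment at which Bob is to move and $2t-1$ numbers are undeclared, with no repetition so far. Let $R_t$ be the set of these numbers. Positions run from $N$ down to $1$. For $t>k$, the {\em block} $S_t=R_t\setminus R_{t-k}$ consists of the next $2k$ numbers declared. An event that mentions $R_t$ or $S_t$ includes the requirement that play gets that far.

Two $2k$-sets $A,A'$ are {\em close} if $|A\setminus A'|\le d$. For a family $\cA$, let $\cA^+$ consist of all $2k$-sets that are close to some member of $\cA$. Counting the choices for $A\cap A'$ and for $A'\setminus A$ gives
\begin{equation}
\label{eq:ball}
|\cA^+|\le4^k(2eN/d)^d\,|\cA|\le8^k|\cA|.
\end{equation}

If $z$ and Alice's coins are fixed, then she is deterministic. In that case, for a state $\sigma$ and a sequence $x\in[1,2N]^k$, let $D_t(\sigma,x)$ be the set consisting of $x_1,\ldots,x_k$ and her $k$ replies to them, when she starts from state $\sigma$ at position $t$. Write $F(t)=\prod_{i=0}^{k-1}(2t-1-2i)$. The first bound in the next lemma is similar to one in~\cite{MaN}.

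\begin{lemma}
\label{lem:spread}
Fix $z$, Alice's coins and a history up to position $t$, and let $u\le t$. Against the uniform Bob:
\begin{enumerate}
\item For every set $A$, $\Pr[A\subseteq R_u]\le(u/t)^{|A|/2}$.
\item If $u>k$, then for every $\sigma$ and $x$, the probability that Alice is in state $\sigma$ at position $u$, and that block $S_u$ is completed with Bob's moves being $x$, is at most $1/F(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A$ to survive, Bob must avoid it in every move. Hence
\[
\Pr[A\subseteq R_u]\le\prod_{j=u+1}^t\max\Big\{0,\,1-\frac{|A|}{2j-1}\Big\}.
\]
Each factor is at most $(1-\frac1{2j-1})^{|A|}\le(\frac{j-1}j)^{|A|/2}$, which proves item~1. The event in item~2 requires $D_u(\sigma,x)$ to be a $2k$-subset of $R_u$. For $|A|=2k$ the product above telescopes to $F(u)/F(t)$. Bob then plays $x$ with probability at most $1/F(u)$.
\end{proof}

Given $z$, there are few possibilities for the last block, because Alice's moves in it are determined by Bob's. A counting argument of this kind is used for card guessing in~\cite{MeN}.

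\begin{lemma}
\label{lem:few}
For each $z$ there is a family $\cF_z$ of at most $2^{(B-6)k}$ sets of size $2k$ such that, against the uniform Bob, $\Pr[\mbox{tie and }S_{k+1}\notin\cF_z]\le2^{-3s}$.
\end{lemma}

\begin{proof}
For $|L|=2k+1$, let $q(\sigma,L)$ be the probability of a tie from position $k+1$, when Alice's state is $\sigma$ and $R_{k+1}=L$. This probability is over Bob's moves and Alice's remaining coins. Once those coins are fixed, Bob's $k+1$ moves in a tied play determine $L$, and they have probability $1/(2k+1)!!$. Hence $\sum_Lq(\sigma,L)\le(2N)^{k+1}/(2k+1)!!$.

Let $\cF_z$ consist of all $2k$-subsets of those $L$ for which $q(\sigma,L)\ge2^{-3s}$ for some $\sigma$. The probability bound is immediate, and
\[
|\cF_z|\le2^{4s}\frac{(2N)^{k+1}}{(2k-1)!!}\le2^{5s}\Big(\frac{2eN}k\Big)^k\le2^{(B-6)k}.
\]
\end{proof}

To compare blocks that are played at different times, we use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (\cite{MOS}, Theorem~1.14 together with Corollary~1.9, in the arXiv numbering).

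\begin{lemma}[\cite{MOS}]
\label{lem:MOS}
Let $R$ be a finite set, let $0<\epsilon<1$, and let $x$ be uniform in $R^k$. Obtain $y$ from $x$ by replacing each coordinate, independently with probability $\epsilon$, by a fresh uniform element of $R$. If $X,X'\subseteq R^k$ both have density at least $\delta$, then $\Pr[x\in X,\ y\in X']\ge\delta^{4/\epsilon}$.
\end{lemma}

The following lemma says that a late block must look like the next block. If it did not, then feeding nearly the same $k$ numbers to two copies of Alice would produce too many undeclared numbers.

\begin{lemma}
\label{lem:exch}
Fix $z$, and let $N/B\le t\le N-N/B$ and $k<u\le t$. Let $\cA$ and $\cB$ be families of $2k$-sets that are determined by the history up to position $t$, such that no member of $\cA$ is close to a member of $\cB$. Then against the uniform Bob,
\[
\Pr[S_t\in\cA\mbox{ and }S_u\in\cB]\le2\cdot2^{-3s}.
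\]
\end{lemma}

\begin{proof}
We may fix Alice's coins. Call a history up to position $t$ {\em bad} if, given it, the event has probability at least $2^{-3s}$. It suffices to show that the probability of a bad history is at most $2^{-3s}$.

Take a bad history, and write $R=R_t$ and $n=|R|=2t-1$. Let $X$ be the set of $x\in R^k$ such that for some $\sigma$, the set $D_t(\sigma,x)$ belongs to $\cA$ and is contained in $R$. Define $X'$ in the same way from $D_u$ and $\cB$. By item~2 of Lemma~\ref{lem:spread}, each of $X$ and $X'$ has at least $2^{-4s}F(t)$ elements. Their densities are therefore at least $2^{-4s}(1-k/t)^k\ge e^{-4s}$, where we used $k^2/t\le sB^{13}2^{-B}$.

Let $\epsilon=1/(16B^3)$, and for $x,y\in[1,2N]^k$ define
\[
w(x,y)=\prod_{i=1}^k\Big(\frac{1-\epsilon}n\,\mathbf 1[x_i=y_i]+\frac\epsilon{n^2}\Big).
\]
This function does not depend on the history. Its restriction to $R^k\times R^k$ is the distribution of Lemma~\ref{lem:MOS}, and so $\sum_{X\times X'}w(x,y)\ge e^{-256sB^3}$.

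Write $W=D_t(\sigma,x)\cup D_u(\sigma',y)$, and let
\[
Z=\sum_{\sigma,\sigma',x,y:\ |W|>2k+d}w(x,y)\,\mathbf 1[W\subseteq R_t],
\]
with $Z=0$ if position $t$ is not reached. Every pair in $X\times X'$ contributes to $Z$, because members of $\cA$ and $\cB$ are not close. Hence $Z\ge e^{-256sB^3}$ on every bad history.

On the other hand, item~1 of Lemma~\ref{lem:spread}, applied from position $N$, gives
\[
\mathbb E[Z]\le4^s\Big(\frac{2N}n\Big)^k\Big(1+\epsilon\frac{2N}n\Big)^k\Big(\frac tN\Big)^{k+d/2}\le4^s\cdot e\cdot e^{sB^4/8}\cdot e^{-sB^4/2}.
\]
Here we used $(2t/n)^k\le e$, $2N/n\le2B$ and $t/N\le1-1/B$. Markov's inequality now bounds the probability of a bad history by $2^{-3s}$.
\end{proof}

We can now prove part~1 of Theorem~\ref{thm:main}.

\medskip
\begin{proof}
Let $r_0=N(B-24\log B)$, and note that $r\le r_0$. Let $t_1>\dots>t_J$ be the multiples of $k$ in $[N/B,\,N-N/B]$. Then $(1-3/B)N/k\le J\le N/k$.

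Bob keeps a list of candidates for $z$, as in the halving algorithm~\cite{L}. Let $V_1=\{0,1\}^r$, and let
\[
V_{j+1}=\{z'\in V_j:\ S_{t_j}\in\cF_{z'}^+\}.
\]
Let $\cQ_j$ be the family of sets that belong to $\cF_{z'}^+$ for at least $2^{-r_0/J}|V_j|$ candidates $z'\in V_j$. (If $V_j$ is empty, let $\cQ_j$ be empty.) Put $\cH_j=\cQ_j^+$. These families are determined by the moves made before position $t_j$. By double counting, Lemma~\ref{lem:few} and two uses of~(\ref{eq:ball}),
\begin{equation}
\label{eq:H}
|\cH_j|\le2^{Bk+r_0/J}\le\big(8\cdot4^B/B^{24}\big)^k,
\end{equation}
since $r_0/J\le k(B-24\log B+3)$.

Bob plays uniformly until position $u^*=Bk+1$, which comes after all the $t_j$. He then checks whether, for some $j$, the set $R_{u^*}$ is a disjoint union $\{x\}\cup A_1\cup\dots\cup A_B$ with all $A_i\in\cH_j$. If so, he chooses $j$ and the decomposition by a fixed rule, and {\em attacks}: he declares $x$, and follows the strategy of Lemma~\ref{lem:end} for the $(\cH_j,B)$ endgame. Otherwise he continues to play uniformly. Fix any $z$. There are two ways in which the game can be tied.

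{\em Bob does not attack.} We may assume that he plays uniformly throughout. Consider the following events:
\begin{enumerate}
\item the game is tied and $S_{k+1}\notin\cF_z$;
\item for some $j$, $S_{t_j}\notin\cF_z^+$ and $S_{k+1}\in\cF_z$;
\item for some $j$ and some $1\le i\le B$, $S_{t_j}\in\cQ_j$ and $S_{ik+1}\notin\cH_j$.
\end{enumerate}
By Lemmas~\ref{lem:few} and~\ref{lem:exch}, their union has probability at most $(1+2J(B+1))2^{-3s}\le2^{-2s}$. Suppose that the game is tied and none of them occurs. By the first two, $z\in V_{J+1}$. Whenever $S_{t_j}\notin\cQ_j$ we have $|V_{j+1}|<2^{-r_0/J}|V_j|$. This cannot happen for all $j$, as $V_{J+1}$ would then be empty. So $S_{t_j}\in\cQ_j$ for some $j$, and then all the blocks $S_{ik+1}$ belong to $\cH_j$. These blocks, together with the last number, decompose $R_{u^*}$, so Bob would have attacked. Hence a tie without an attack has probability at most $2^{-2s}$.

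{\em Bob attacks.} Fix $j$, Alice's coins, and the history up to position $t_j$. This fixes $\cH_j$. By Lemma~\ref{lem:spread}, any given set equals $R_{u^*}$ with probability at most $(u^*/t_j)^{Bk}\le(2B^82^{-B})^{Bk}$. For each state at position $u^*$ and each $x$, Alice's subsequent play is a blind strategy. Sum over the $2^s$ states, the $2N$ values of $x$, and the instances. By Lemma~\ref{lem:end}, (\ref{eq:H}) and $\binom{2N}{2k}\le4^{Bk}$, the probability of an attack with index $j$ that ends in a tie is at most
\[
2^s\cdot2N\cdot\Big(\frac{2B^8}{2^B}\Big)^{Bk}\cdot4(64B^3)^{Bk}\cdot\Big(\frac{3\cdot2^B}{B^{12}}\Big)^{Bk}=2^{s+3}N\Big(\frac{384}B\Big)^{Bk}.
\]
The sum over $j$ is at most $2^{-2s}$.

Altogether, the probability of a tie is at most $2\cdot2^{-2s}\le2^{-s}$.
\end{proof}

\section{Proof of the upper bound}

As in~\cite{GS,F}, Alice mirrors according to a secret matching, and uses sketches to find a new number when she cannot mirror. She saves randomness by matching numbers only within public groups. Bob can then force her to find new numbers more often, and she pays for this in memory.

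\begin{lemma}
\label{lem:upper}
For all sufficiently large $N$ and every integer $2\le b\le N$, Alice can tie with probability at least $1-\frac1N$, using a uniformly random string of $N\log b+O(N)$ bits, no other coins, and work space $O\big(\frac Nb(\log b)^3+\log N(\log b)^2\big)$.
\end{lemma}

\begin{proof}
Let $K=\lceil N/b\rceil$ and $h=\lceil4K(1+\ln b)+10\log N\rceil$. Let $p$ be the least nonnegative integer with $2N/2^p\le64h$, so that $p\le\log b$. The string encodes three independent objects.

\begin{description}
\item[A matching $M$.] Partition $[1,N]$ into $K$ intervals of length at most $b$. Each interval $I$ is matched to $I+N$ by a uniformly random bijection. We call $I$ and $I+N$ the two {\em sides} of a group.

\item[Samples $T_0,\ldots,T_p$.] For each $j$, cut the positive integers into consecutive {\em cells} of length $2^{p-j}$. Choose one uniformly random element from each cell that meets $[1,2N]$, and let $T_j$ consist of the chosen elements that lie in $[1,2N]$. Thus $T_p=[1,2N]$. This takes $\sum_{i\le p}i\lceil2N/2^i\rceil=O(N)$ bits.

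\item[A hash function $H$.] Let $Q$ be the number of subsets of $[1,2N]$ of size at most $256h$, and let $\rho=\lceil\log Q+2\log N\rceil$. Then $\rho=O(N)$, and also $\rho=O(h\log b)$, because $h\ge N/b$. Let $H$ be a random $\rho\times2N$ Toeplitz matrix over $\mathbb F_2$, which takes $O(N)$ bits. It maps each fixed nonzero vector to a uniform vector. So, except with probability $N^{-2}$, it is injective on the indicator vectors of sets of size at most $128h$.
\end{description}

We first explain how $M$ is encoded. A uniform permutation of $[1,m]$ is the product of the transpositions $(i,j_i)$ for $i=1,\ldots,m$, where the $j_i\in[1,i]$ are independent and uniform. To draw $j_i$, read bits as the binary expansion of a real number $\xi\in[0,1)$, and stop once $\lfloor i\xi\rfloor$ is determined. More than $\lceil\log b\rceil+a$ bits are needed with probability at most $2^{-a}$. The excesses of the $N$ draws over $\lceil\log b\rceil$ are thus dominated by independent geometric variables of mean~2. Except with probability $O(N^{-2})$, each excess is at most $3\log N$ and their sum is at most $4N$. (Otherwise Alice gives up.) Hence $N\log b+O(N)$ bits suffice. By rescanning the string, Alice can find the partner of any number in space $O(\log N)$.

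For $j<p$, {\em phase $j$} consists of Alice's turns at which the number of undeclared numbers lies in $(N/2^j,\,2N/2^j]$. Her remaining turns form phase~$p$. To {\em generate} a number in phase $j$ means to declare the smallest undeclared member of $T_j$. Alice generates her first move. The partner of her latest generated number is the {\em hole}. When Bob declares the hole, which we call a {\em hit}, she generates again. She answers any other number by its partner. At Bob's turn the undeclared numbers consist of the hole and complete pairs, so all these moves are legal.

To implement this, she stores for each $j$ the image under $H$ of the set of undeclared members of $T_j$. An update adds one column of $H$. She recovers the set by exhaustive search among sets of size at most $128h$. A candidate set is stored by its gaps, in $O(h\log b)$ bits. The total space is $O(h(\log b)^2)$, as claimed.

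We analyse the ideal version of the strategy, in which she knows these sets exactly. Three things can go wrong.

\begin{enumerate}
\item {\em There are $h$ or more hits.} Condition on the samples, on the moves so far, and on which of them were hits. Then $M$ is uniform among the matchings of the above form that contain the completed pairs. So the hole is uniform among the $a$ undeclared numbers on the side opposite to the latest generated number. A move of Bob on that side is a hit with probability $1/a$, and other moves are never hits. Each combination of a side and a value of $a$ is tried at most once. The conditional probabilities of hits therefore always sum to at most $\mu=2K(1+\ln b)$. It follows that $\mathbb E[2^{\rm hits}]\le e^\mu$, and the probability of $h$ hits is at most $e^\mu2^{-h}\le N^{-10}$.

\item {\em At the start of phase $j$, more than $128h$ members of $T_j$ are undeclared.} Play before phase $j$ is independent of $T_j$. The count is thus a sum of independent indicators, with mean at most $2N/2^p\le64h$. By the Chernoff bound, the probability is at most $e^{-h}$.

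\item {\em In phase $j<p$, before the $h$th hit, Alice has to generate but $T_j$ has no undeclared member.} Expose $T_j$ gradually. Each generation tests undeclared numbers in increasing order, resuming where the previous one stopped, and skips the rest of a cell once its sample is found. Each test succeeds with conditional probability at least $2^{j-p}$. At the time of failure there have been at most $h$ successes, and each of the more than $N/2^j\ge16h2^{p-j}$ undeclared numbers has been tested or skipped. At most $h2^{p-j}$ numbers were skipped. So the first $15h2^{p-j}$ tests had at most $h$ successes. By the Chernoff bound, the probability is at most $e^{-h}$.
\end{enumerate}

In phase $p$ generation always succeeds. If none of these events occurs, and neither the encoding of $M$ nor the hash function fails, then the actual strategy agrees with the ideal one and ties. The total probability of failure is $O(N^{-2})$.
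\end{proof}

To obtain part~2 of Theorem~\ref{thm:main}, take $b=\min\{N,\lceil C'\ell^3N/s\rceil\}$, where $C'$ is a large constant and $C$ is much larger than $C'$. Then $\log b\le2\ell$, the space in Lemma~\ref{lem:upper} is at most $s$, and the string has length at most $N(\ell+3\log\ell+O(1))\le N(\ell+4\log\ell)$.

\section{Discussion}

Theorem~\ref{thm:main} determines the leading term of the length of the string. The second order term is only confined between $-25N\log\ell$ and $(3+o(1))N\log\ell$, and we have not tried to optimize these constants. For memory between $\log2N$ and $C(\log N)^3$ we prove only the lower bound.

The lower bound holds for every value of $z$, and so it also bears on the other models considered in~\cite{F}. In the following remarks, $s$ and $\ell$ satisfy the assumptions of part~1, and $r=\lfloor N(\ell-25\log\ell)\rfloor$.

\begin{description}
\item[Preprocessing.] Suppose that Alice writes her own read only advice before the game, using any randomized procedure. Advice of at most $r$ bits still gives her a tie with probability at most $2^{-s}$.

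\item[Other oracles.] Suppose that the oracle is drawn from an arbitrary distribution, and that Alice ties with probability at least $\gamma$ against every Bob. At most $2^r$ oracles have probability $2^{-r}$ or more, and Bob has one strategy that defeats all of them. The remaining oracles must therefore carry probability at least $\gamma-2^{-s}$. Hence the distribution has entropy at least $(\gamma-2^{-s})r$.

\item[An almost uniform Bob.] Against the uniform Bob, Alice needs no secret at all, and $O((\log N)^3)$ memory suffices~\cite{F}. The Bob of our proof plays uniformly until only $O(s\ell^7)$ numbers remain. Thus for polylogarithmic $s$, changing only his last polylogarithmically many moves raises the number of secret bits that she needs from zero to $(1-o(1))N\log N$.
\end{description}

\end{document}
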